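\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\fri}{fri}
\DeclareMathOperator*{\dbigcup}{\dot\bigcup}

\title{Face relative interior without a formula for the minimal face}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
D\'iaz Mill\'an and Roshchina proved that every convex set in a topological vector space is partitioned by the face relative interiors of its faces, once faces with equal closures are grouped together. We give a shorter proof, which identifies the parts as the fibres of a single map.

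We also give short, self-contained proofs of their sandwich and nonemptiness theorems, in the original generality. All three arguments start from the definition of a face and need no description of minimal faces.
\end{abstract}

\section{Introduction}

Every point of a convex set lies in a smallest face. The points for which this face is dense in the set form the \emph{face relative interior}, introduced by D\'iaz Mill\'an and Roshchina in \cite{DMR}. Their paper has three principal theorems. The partition theorem, announced first in their abstract, decomposes a convex set by means of the face relative interiors of its faces. The sandwich theorem places the notion between the intrinsic core and the quasi-relative interior. The nonemptiness theorem covers CS-closed sets in two classes of separable spaces. We prove all three.

The original proofs of the first two rest on the structure theory of minimal faces from \cite{DMRcore}: an explicit formula for the minimal face of a point, and the theorem that every point belongs to the intrinsic core of its minimal face (see also \cite{WS}). The simplest route to these facts that we know is that of Weis \cite[Section~4]{Weis}, who verifies a formula of Alfsen by two computations based on Menelaus' theorem. Our observation is that this theory can be left out altogether. To bound a minimal face from above it is enough to exhibit a face, and to bound it from below it is enough to exhibit segments.

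In Section~\ref{sec:def} we fix the definitions and prove the sandwich theorem. Its one substantial inclusion comes from a face cut out by the very cone that defines the quasi-relative interior.

Section~\ref{sec:nonempty} deals with nonemptiness. Here we keep the strategy of \cite{DMR}, which goes back to Borwein and Lewis \cite{BL}, and replace the lemma quoted from \cite{BL} by a brief direct construction. An example shows that the hypothesis of CS-closedness cannot be dropped, contrary to a corollary stated in \cite{DMR}.

The partition theorem is proved in Section~\ref{sec:classes}, independently of the other two. We show that two points lie in the same part exactly when their minimal faces have the same closure, so that covering and disjointness are obtained together.

References serve only for attribution and comparison; none is needed in a proof. Statement numbers in \cite{DMR} refer to the arXiv version dated July 2024.

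\section{Face relative interior: definition and comparison}\label{sec:def}

We first recall the four interiors under discussion, and then compare them.

\subsection{Faces and relative interiors}

Throughout, $C$ is a convex subset of a real topological vector space $X$. We write $(y,z)=\{(1-t)y+tz \mid 0<t<1\}$, allowing $y=z$. A \emph{face} of $C$ is a convex set $F\subseteq C$ that contains $y$ and $z$ whenever $y,z\in C$ and $(y,z)$ meets $F$. The set $C$ is a face, and so is any intersection of faces. Hence each $x\in C$ lies in a smallest face, its \emph{minimal face} $F_{\min}(x,C)$.

The \emph{relative interior} $\ri C$ is the interior of $C$ in the closed affine hull $\overline{\aff C}$. The \emph{intrinsic core} and the \emph{quasi-relative interior} are
\begin{align*}
\icr C&=\{x\in C \mid \text{for each } y\in C \text{ there is } z\in C \text{ with } x\in(y,z)\},\\
\qri C&=\{x\in C \mid \overline{\cone(C-x)} \text{ is a linear subspace}\},
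\end{align*}
where $\cone(C-x)=\{t(y-x)\mid t\ge 0,\ y\in C\}$. Background on these notions can be found in \cite{BG,BL,DMRcore}.

\begin{definition}[{\cite[Definition~2.1]{DMR}}]
The \emph{face relative interior} of $C$ is
\[
\fri C=\{x\in C\mid C\subseteq \overline{F_{\min}(x,C)}\}
      =\{x\in C\mid \overline{F_{\min}(x,C)}=\overline C\}.
\]
\end{definition}

Thus a point $x\in C$ is in $\fri C$ if and only if every face containing $x$ is dense in $C$.

\subsection{The sandwich theorem}

\begin{theorem}[{\cite[Theorem~2.3]{DMR}}]\label{thm:sandwich}
Every convex set $C$ in a topological vector space satisfies
\[
\ri C\subseteq \icr C\subseteq \fri C\subseteq \qri C .
\]
\end{theorem}

\begin{proof}
If $x\in\ri C$ and $y\in C$, then $z=x+\varepsilon(x-y)$ lies in $C$ for small $\varepsilon>0$, and $x\in(y,z)$. So $x\in\icr C$. If $x\in\icr C$, then a face containing $x$ contains every $y\in C$, by the definitions. So $x\in\fri C$.

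Let $x\in\fri C$, and let $K$ be the closed convex cone $\overline{\cone(C-x)}$. The convex set $G=C\cap(x-K)$ contains $x$, and it is a face of $C$. Indeed, if $w=(1-t)y+tz\in G$ with $y,z\in C$ and $0<t<1$, then
\begin{equation}\label{eq:identity}
(1-t)(x-y)=(x-w)+t(z-x)\in K+K\subseteq K,
\end{equation}
so $y\in G$, and by symmetry $z\in G$. Therefore $C\subseteq\overline G\subseteq x-K$. The closed cone $-K$ thus contains $C-x$, and hence contains $K$. So $K=-K$ is a linear subspace, and $x\in\qri C$.
\end{proof}

\begin{remark}
The proof in \cite{DMR} imports the formula
\[
F_{\min}(x,C)=C\cap\bigl(x+\lin\cone(C-x)\bigr),
\]
where $\lin$ denotes the lineality space, and then passes to closures. Closing the cone first makes both steps unnecessary. The fact checked in \eqref{eq:identity} is an instance of a known principle: the least elements of a convex set under a vector preorder form a face. See Scott \cite[Theorem~3.20]{Scott}, who characterises faces in this way. We apply it to the preorder with positive cone $K$.
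\end{remark}

\section{Conditions for nonemptiness}\label{sec:nonempty}

We now construct a point whose minimal face contains a dense sequence, and then show that convexity alone does not guarantee such a point.

\subsection{Nonemptiness for CS-closed sets}

A set $C\subseteq X$ is \emph{CS-closed} if it contains the sum of every convergent series $\sum_n\lambda_nx_n$ with $x_n\in C$, $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Such a set is convex, and its translates are CS-closed.

Borwein and Lewis \cite[Lemma~2.18 and Theorem~2.19]{BL} obtained a point of $\qri C$ by summing a dense sequence with positive weights; for a recent generalisation of their theorem see Yu \cite{Yu}. It was observed in \cite{DMR} that the same sum lies in $\fri C$. The last paragraph of the proof below is that observation.

\begin{theorem}[{\cite[Theorem~3.5]{DMR}}]\label{thm:nonempty}
Let $X$ be either
\begin{enumerate}
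\item[(i)] a separable, completely metrizable topological vector space, or
\item[(ii)] the dual $Y^*$ of a separable normed space $Y$, with the weak* topology.
\end{enumerate}
Then $\fri C\ne\emptyset$ for every nonempty CS-closed set $C\subseteq X$.
\end{theorem}

\begin{proof}
There is a countable family $\mathcal N$ of subsets of $X$ such that every open set is a union of members of $\mathcal N$. In case (i) take a countable base. In case (ii) take the finite intersections of the sets $[U,I]=\{x\in Y^*\mid x(U)\subseteq I\}$, where $U$ and $I$ run through countable bases of the topologies of $Y$ and $\R$. This works because each $x\in Y^*$ is continuous, so the subbasic open set $\{x\mid x(y)\in I\}$ equals $\bigcup_{U\ni y}[U,I]$. Choosing a point in each nonempty $C\cap N$, $N\in\mathcal N$, gives a sequence $x_0,x_1,\dots$ dense in $C$ (repetitions are allowed). After translating $C$ we may assume that $x_0=0$.

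Let $d$ be a complete metric inducing the topology in case (i), and the metric of the dual norm, which is also complete, in case (ii). Put $s_0=0$, and for $n=1,2,\dots$ choose $0<\lambda_n<2^{-n}$ so small that $s_n=s_{n-1}+\lambda_nx_n$ satisfies $d(s_n,s_{n-1})<2^{-n}$. Then $(s_n)$ converges for $d$, and hence in $X$, to a point $\bar x$. With $\lambda_0=1-\sum_{n\ge1}\lambda_n>0$ we have $\bar x=\sum_{n\ge0}\lambda_nx_n$, so $\bar x\in C$.

For each $n\ge 0$,
\[
\bar x=\lambda_nx_n+(1-\lambda_n)z_n,
\qquad\text{where}\quad
z_n=\sum_{k\ne n}\frac{\lambda_k}{1-\lambda_n}\,x_k\in C
\]
by CS-closedness. Thus $F_{\min}(\bar x,C)$ contains every $x_n$, and $\bar x\in\fri C$.
\end{proof}

\begin{remark}
The family $\mathcal N$ in case (ii) is the classical countable network of a function space \cite{Ark,Michael}. It replaces the customary appeal to the Banach--Alaoglu theorem and the weak* metrizability of balls. Since the weights are chosen one at a time, $d$ need not be translation invariant, and no theorem on invariant complete metrics is required.
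\end{remark}

\subsection{The role of CS-closedness}

Corollary~3.6 of \cite{DMR} asserts the conclusion of Theorem~\ref{thm:nonempty} for all nonempty convex subsets of a separable Banach space. A well-known cone (see, for instance, \cite[Example~3.8]{Scott}) shows that this extension is false.

\begin{example}\label{eg:cone}
Let $C\subseteq l_2$ be the convex cone consisting of $0$ and the finitely supported sequences whose last nonzero entry is positive. Write $e_n$ for the unit vectors. If $u$ is finitely supported, then $u+\varepsilon e_m\in C$ for all $\varepsilon>0$ and all $m$ beyond the support of $u$. Hence $C$ is dense in $l_2$, and $\qri C=C$.

Each $C_n=C\cap\operatorname{span}\{e_1,\dots,e_n\}$ is a face of $C$. Indeed, let $y,z\in C$ be not both in $C_n$, and let $m>n$ be the last index at which either is nonzero. Then $y_m,z_m\ge0$ and $y_m+z_m>0$, so $(y,z)$ misses $C_n$. Every point of $C$ lies in some $C_n$, while $e_{n+1}\in C\setminus\overline{C_n}$. Therefore $\fri C=\emptyset$.
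\end{example}

By Theorem~\ref{thm:nonempty} this cone is not CS-closed. The error therefore lies in \cite[Proposition~3.2(vi)]{DMR}, according to which all convex sets in a completely metrizable space are CS-closed. It does not affect the three theorems proved here. The example also disproves \cite[Conjecture~3.7]{DMR}, that $\qri C\neq\emptyset$ implies $\fri C\ne\emptyset$.

\section{Closure-equivalent faces}\label{sec:classes}

Faces of $C$ with the same closure are called \emph{closure equivalent}. Let $[F]$ denote the class of a face $F$, and $\mathcal F_C$ the set of all classes. The partition theorem needs only the standard fact that the minimal face of a point can be computed in any face containing it.

\begin{lemma}\label{lem:local}
If $E$ is a face of $C$ and $x\in E$, then $F_{\min}(x,E)=F_{\min}(x,C)$.
\end{lemma}

\begin{proof}
The face $F_{\min}(x,C)$ is contained in $E$, so it is a face of $E$. This gives ``$\subseteq$''. Every face $G$ of $E$ is a face of $C$: if $y,z\in C$ and $(y,z)$ meets $G$, then $y,z\in E$, and hence $y,z\in G$. This gives ``$\supseteq$''.
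\end{proof}

The second assertion of the next theorem is \cite[Theorem~5.5]{DMR}. As there, some of the parts may be empty.

\begin{theorem}\label{thm:partition}
Let $C$ be a convex set in a topological vector space. For every face $F$ of $C$,
\begin{equation}\label{eq:fibre}
\bigcup_{E\in[F]}\fri E=\{x\in C\mid \overline{F_{\min}(x,C)}=\overline F\}.
\end{equation}
Consequently $C$ is the disjoint union
\[
C=\dbigcup_{[F]\in\mathcal F_C}\ \bigcup_{E\in[F]}\fri E .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, every face $E$ of $C$ satisfies
\[
\fri E=\{x\in E\mid \overline{F_{\min}(x,C)}=\overline E\}.
\]
This gives ``$\subseteq$'' in \eqref{eq:fibre}, and taking $E=F_{\min}(x,C)$ gives ``$\supseteq$''. Each $x\in C$ belongs to the right-hand side of \eqref{eq:fibre} for exactly one class, namely $[F_{\min}(x,C)]$.
\end{proof}

\begin{remark}
In \cite{DMR} the covering is deduced from the theorem $x\in\icr F_{\min}(x,C)$ and the sandwich theorem, and disjointness is proved separately by contradiction. Formula \eqref{eq:fibre} replaces all three ingredients: the parts are the fibres of the map $x\mapsto\overline{F_{\min}(x,C)}$. The closest precedent is the partition of $C$ into intrinsic cores of faces, whose parts are the fibres of $x\mapsto F_{\min}(x,C)$; see \cite{WS} and \cite[Corollaries~5.4 and~5.7]{Weis}. That partition does need $x\in\icr F_{\min}(x,C)$, because the intrinsic core is defined by segments. The face relative interior is defined by minimal faces from the outset, so the corresponding step disappears.
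\end{remark}

\section{Conclusions}

The three principal theorems on the face relative interior do not depend on the structure theory of minimal faces. The partition follows from the fact that a face of a face is a face, and the inclusion in the quasi-relative interior from the identity \eqref{eq:identity}. For nonemptiness the gain is smaller: the idea remains that of Borwein and Lewis, but the construction uses only countable bases and completeness.

\begin{thebibliography}{99}

\bibitem{Ark} A.~V. Arkhangel'skii, \emph{Topological Function Spaces}, Kluwer, Dordrecht, 1992.

\bibitem{BG} J.~M. Borwein and R.~Goebel, Notions of relative interior in Banach spaces, \emph{J. Math. Sci. (N.Y.)} 115 (2003), 2542--2553.

\bibitem{BL} J.~M. Borwein and A.~S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, \emph{Math. Program.} 57 (1992), 15--48.

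\bibitem{DMRcore} R.~D\'iaz Mill\'an and V.~Roshchina, The intrinsic core and minimal faces of convex sets in general vector spaces, arXiv:2107.07730.

\bibitem{DMR} R.~D\'iaz Mill\'an and V.~Roshchina, Face relative interior of convex sets in topological vector spaces, arXiv:2309.06699.

\bibitem{Michael} E.~Michael, $\aleph_0$-spaces, \emph{J. Math. Mech.} 15 (1966), 983--1002.

\bibitem{Scott} M.~S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775.

\bibitem{Weis} S.~Weis, A note on faces of convex sets, \emph{J. Convex Anal.} 32 (2025), 901--919; arXiv:2404.00832.

\bibitem{WS} S.~Weis and M.~Shirokov, The face generated by a point, generalized affine constraints, and quantum theory, arXiv:2003.14302.

\bibitem{Yu} L.~Yu, Notions of relative interior for compact convex sets, \emph{J. Convex Anal.} 33 (2026), 197--206.

\end{thebibliography}

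\end{document}
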